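# Rare-Label Information: Optimal Learning through Any Binary Label Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees the labels of an unknown binary classifier only through a known noisy channel with arbitrary outputs. What does the channel cost? We answer this up to universal constants, for every channel. Let $\eta(p)$ be the fraction of a label's entropy that one observation conveys when the harder label has prior probability $p$. With $k=d+\ln(1/\delta)$, the worst-case PAC sample complexity over classes of VC dimension $d$ is
$$\Theta\!\left(\frac{k}{\varepsilon\,\eta\big(\tfrac12\varepsilon^{d/k}\big)}\right).$$
The same function gives the optimal online mistake bound for Littlestone dimension $d$. The formula closes the logarithmic gaps for one-sided noise and for small symmetric noise. It also shows that every power of $\ln(1/\varepsilon)$ between zero and one occurs, and that dimension and confidence need not contribute additively. Both upper bounds come from one rule that converts channel outputs into a thin stream of almost correct labels.

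## I. Introduction

Training labels often pass through a channel before the learner sees them. An annotator flips some of them, a database records only some of the positives, or a sensor returns a real-valued score. It is common to summarize such a channel by the squared Hellinger distance $\gamma$ between its two output laws. Testing and covering arguments then place the sample complexity of a class of VC dimension $d$ between
$$\frac{d+\ln(1/\delta)}{\gamma\varepsilon}\qquad\text{and}\qquad\frac{d\ln(1/\varepsilon)+\ln(1/\delta)}{\gamma\varepsilon}.\tag{1}$$

Neither bound is correct for all channels. The first is tight for clean labels [7], and the second is tight for symmetric flips at a constant rate [11]. For one-sided noise [14], and for flip rates that tend to zero, the published bounds leave a logarithmic gap. We ask: *for a given label channel, what is the optimal sample complexity of learning through it?*

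The answer is governed by how well the channel communicates a label that the learner did not expect.

**Contributions.**

1. **Optimal sample complexity.** We prove matching bounds in $d$, $\varepsilon$, $\delta$ and the channel, with universal constants (Theorems 4 and 8). They are stated through one function $\eta$ (Definition 1).
2. **A reduction to nearly clean labels.** A single rule turns a forecast and a channel output into a label or an abstention. Its errors are paid for by the log loss of the forecast (Lemma 6).
3. **Optimal mistake bounds.** The same function determines the online cost of every channel (Theorem 10).
4. **Explicit rates.** We evaluate the formula for symmetric, one-sided and Gaussian noise at all noise levels, and exhibit fractional logarithmic rates (Section IV). The upper bound extends to Massart-type noise (Proposition 9).

Full proofs are included. Beyond textbook facts, they use one external result, stated as Fact 7.

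### A. Related Work

**PAC learning with label noise.** Angluin and Laird [2] introduced random classification noise, and Simon [13] proved the lower bound $\Omega(d/(\varepsilon(1-2\beta)^2))$ at flip rate $\beta$. Massart and Nédélec [11] showed that an extra logarithm is necessary for rich classes, but the coefficient in their lower bound vanishes as $\beta\to0$. Zhivotovskiy and Hanneke [19] give class-by-class rates when the noise bound stays away from zero. Simon [14] treats one-sided noise up to a logarithmic factor. For general channels, van Rooyen and Williamson [16] give upper bounds by loss correction and lower bounds by contraction coefficients, and these need not agree. Hanneke, Wang and Xue [8] study optimal learning under Tsybakov's condition, which is a different noise model.

**Online learning with label noise.** Ben-David, Pál and Shalev-Shwartz [5] obtain $O(d\ln T/\gamma)$ mistakes under bounded flips. Wu, Grama and Szpankowski [17] treat general noise kernels and determine the worst-case dependence on $\gamma$ and on the size of a finite class. Theorem 10 shows that $\gamma$ does not determine the answer once classes are measured by Littlestone dimension.

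**Normalized information.** Pensia, Jog and Loh [12] characterize the sample complexity of testing two distributions under a skewed prior by a ratio of entropy to mutual information. Roots of the prior also appear in their treatment of small error probabilities. A tester observes one label repeatedly, whereas a learner may never see an input twice. Gaikwad [6] divides the VC dimension by a normalized mutual information in a lower bound for delayed and censored labels. That bound concerns stochastic labels and rates of order $\varepsilon^{-2}$.

**Techniques.** We use the covers of Hopkins et al. [9] and progressive mixtures [18], clipped to obtain high-probability bounds (compare [15]). The online proof uses the experts of [5], thinned in the spirit of [1], and a lie-tolerant learner of Auer and Long [4]. The new ingredient in both upper bounds is Lemma 6.

## II. Setup and the Rare-Label Information Rate

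**Data and observation model.** A *channel* is a pair of distinct probability measures $(P_0,P_1)$ on a measurable space. The learner knows the channel and a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. For an unknown target $h^*\in\mathcal H$ and marginal $\mu$, it receives independent pairs $(X,Z)$ with $X\sim\mu$ and $Z\sim P_{h^*(X)}$.

An $(\varepsilon,\delta)$-learner outputs $\hat h$ with $\mu(\hat h\ne h^*)\le\varepsilon$ with probability at least $1-\delta$, for all $h^*$ and $\mu$. Learners may be randomized and improper. We make the usual measurability assumptions.

The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve universal constants only. We assume $d\ge1$ and $\varepsilon,\delta\le c_0$, for a small universal $c_0$, and write
$$k=d+\ln(1/\delta),\qquad \Lambda=\ln(1/\varepsilon),\qquad p_*=\tfrac12\varepsilon^{d/k}.$$

**Key quantities.** Let $f_0,f_1$ be the densities with respect to $P_0+P_1$, and let $\mathbb E_y$ denote expectation under $P_y$. Put
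$$\Delta=(\sqrt{f_0}-\sqrt{f_1})^2,\quad \gamma=\tfrac12\int\Delta,\quad \lambda_y=\ln\frac{f_y}{f_{1-y}},\quad \tau_y(s)=P_y(\lambda_y>s).$$
Here $\gamma\in(0,1]$, and $\lambda_y$ may be infinite.

**Definition 1 (Rare-label information rate).** For $p\in(0,\frac12]$, let $I_y(p)$ be the mutual information $I(Y;Z)$ when $\mathbb P(Y=y)=p$ and $Z\sim P_Y$. With $H_2$ the binary entropy in nats,
$$\eta(p)=\min_{y\in\{0,1\}}\frac{I_y(p)}{H_2(p)}.$$

The proofs use a skewed divergence and a truncated log-likelihood ratio:
$$D_y(a)=\mathrm{KL}\big(P_y\,\|\,aP_y+(1-a)P_{1-y}\big),$$
$$J_y(s)=12\gamma+\mathbb E_y\min\{(\lambda_y-2)_+,s\},\qquad J(s)=\min_yJ_y(s).$$
The function $D_y$ is nonnegative and convex with $D_y(1)=0$, so it is nonincreasing.

**Proposition 2 (Working form).**

1. $J_y$ is nondecreasing, $J_y(s)/s$ is nonincreasing, and $(s+2)\tau_y(s+2)\le J_y(s)\le6\gamma(s+2)$.
2. $D_y(a)\ge(1-a)^2\gamma/2$ for all $a\in[0,1]$.
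3. If $a=e^{-s}\le\frac12$, then $J_y(s)/193\le D_y(a)\le3J_y(s)$.
4. If $p=e^{-L}\le\frac12$, then $\eta(p)\asymp J(L)/L$.

*Proof.* On $\{\lambda_y>2\}$ we have $\Delta\ge(1-1/e)^2f_y$, so
$$f_y\le3\Delta\ \text{ on }\{\lambda_y>2\},\qquad \tau_y(2)\le6\gamma.\tag{2}$$
Thus $J_y(s)$ is the integral over $[0,s+2]$ of a nonincreasing function, equal to $6\gamma$ on $[0,2)$ and to $\tau_y$ afterwards. This gives part 1.

Let $\varphi(f,m)=f\ln(f/m)-f+m$. From $\ln x\le x-1$,
$$(\sqrt f-\sqrt m)^2\le\varphi(f,m)\le(f-m)^2/m.\tag{3}$$
With $m_a=af_y+(1-a)f_{1-y}$, we have $D_y(a)=\int\varphi(f_y,m_a)$. Part 2 follows from
$$|\sqrt{f_y}-\sqrt{m_a}|=\frac{(1-a)|f_0-f_1|}{\sqrt{f_y}+\sqrt{m_a}}\ge\frac{1-a}{2}\sqrt\Delta.$$

For the lower bound in part 3, use $m_a\le2f_ye^{-\min\{\lambda_y,s\}}$ where $f_y>0$, and $\varphi(f,m)\ge f\,(\ln(f/m)-1)_+$. These give
$$D_y(a)\ge\mathbb E_y(\min\{\lambda_y,s\}-2)_+\ge J_y(s)-12\gamma-2\tau_y(2)\ge J_y(s)-24\gamma.$$
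Part 2 gives $\gamma\le8D_y(a)$, which completes this direction.

For the upper bound, on $\{\lambda_y\le2\}$ we have $m_a\ge\max\{e^{-2}f_y,f_{1-y}/2\}$. By (3) the integrand there is at most $(e+\sqrt2)^2\Delta\le18\Delta$. On $\{\lambda_y>2\}$ it is at most
$$f_y\min\{\lambda_y,s\}\le6\Delta+f_y\min\{\lambda_y-2,s\}.$$
Integrating proves part 3.

Finally, $I_y(p)=pD_y(p)+(1-p)\int\varphi(f_{1-y},m_p)$. Since $m_p\ge p(f_0+f_1)$, (3) bounds the second term by
$$p\int\frac{(f_0-f_1)^2}{f_0+f_1}\le4p\gamma.$$
Hence $I_y(p)\asymp pJ_y(L)$. Part 4 follows from $H_2(p)\asymp pL$. ∎

**Remark 3 (Limiting cases).** For $L\ge\ln2$, the definition and part 1 give
$$12\gamma\le J(L)\le24\gamma L.\tag{4}$$
Therefore $\gamma/\ln(1/p)\lesssim\eta(p)\lesssim\gamma$. These two extremes correspond to the two bounds in (1). For clean labels, $\eta\equiv1$.

## III. Main Results

We begin with the lower bound (Section III-A). We then construct the labeling rule (Section III-B) and apply it to PAC learning (Section III-C) and to online learning (Section III-D).

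### A. The Lower Bound

The hard class hides one exceptional point in each of $d$ blocks, similar to the sparse classes of [11]. To obtain the dependence on $\delta$, we condition on the exceptional point producing no strong signal.

**Theorem 4 (Lower bound).** For every channel and all $d,\varepsilon,\delta$ as above, there is a class with VC and Littlestone dimensions equal to $d$ on which every $(\varepsilon,\delta)$-learner needs
$$n\gtrsim\frac{k}{\varepsilon\,\eta(p_*)}$$
samples.

*Proof.* Let $L=\ln(1/p_*)$, $J=J(L)$, $u=\ln(1/\delta)$ and $w=k/d$, so that $wL=w\ln2+\Lambda$. By symmetry assume $J=J_1(L)$.

Put $M=\lfloor1/(16\varepsilon)\rfloor$. On the domain $[d]\times[M]$ take the class
$$h_v(i,j)=\mathbf 1\{v_i=j\},\qquad v\in[M]^d.$$
It shatters the $d$ points $(i,1)$. With clean labels, predicting 0 at every point not yet seen to be positive makes at most $d$ mistakes. So both dimensions equal $d$.

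Suppose a learner succeeds with $n=\lfloor ckL/(\varepsilon J)\rfloor$ samples, where $c=1/3072$. By Proposition 2(4), it suffices to reach a contradiction.

*Case $w>\Lambda$.* Here $L\le2$ and $k\le2u$, so $n\le cu/(3\varepsilon\gamma)$ by (4). Take two targets that differ only in $v_1\in\{1,2\}$. Put mass $3\varepsilon$ on $(1,1)$ and the rest on $(1,3)$. No classifier is $\varepsilon$-accurate for both targets.

The two sample laws have Hellinger affinity $(1-3\varepsilon\gamma)^n\ge\delta^{2c}$. The two error probabilities of any test sum to at least half the squared affinity. This gives $2\delta\ge\frac12\delta^{4c}$, which is false for $\delta\le c_0$.

*Case $w\le\Lambda$.* Take $\mu$ uniform and $v$ uniform. By (4), $n\ge4k$ when $c_0$ is small. A Poisson sample of mean size $2n$ has fewer than $n$ elements with probability at most $e^{-n/4}\le\delta$. So the learner fails with probability at most $2\delta$ on such a sample.

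Each point now receives an independent Poisson number of observations, with mean
$$m=\frac{2n}{dM}\le\frac{64c\,wL}{J}.$$
Since $wL\le2\Lambda$, this bound and Proposition 2(1) give
$$3mJ\le\Lambda/8,\qquad m\,\tau_1(L+2)\le w/20.\tag{5}$$

Consider one block. Let $Q_j$ be the law of its data when point $j$ is positive, and let $Q_0$ be the law when all its points are negative. Let $B=\{\lambda_1\le L+2\}$. Write $Q_j'$ for $Q_j$ conditioned on all observations at $j$ lying in $B$. By (5), $Q_j\ge e^{-w/20}Q_j'$.

Under $Q_j'$, the observations at $j$ form a Poisson process with intensity $mf_1\mathbf 1_B$. Hence
$$\mathrm{KL}(Q_j'\|Q_0)=m\int\varphi(f_1\mathbf 1_B,f_0)\le3mJ.$$
For the inequality, (2) and (3) bound the integrand by $14\Delta$ on $\{\lambda_1\le2\}$, by $6\Delta+f_1(\lambda_1-2)$ on the rest of $B$, and by $3\Delta$ outside $B$.

For small $c_0$ we have $\ln M\ge\Lambda/2$ and $\ln2\le\Lambda/8$. By Fano's inequality and (5), every estimator of $j$ has average error at least $1/2$ under the laws $Q_j'$. The Bayes error under the laws $Q_j$ is therefore some $b\ge\frac12e^{-w/20}$.

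Given all the data, the coordinates of $v$ are independent. So the number of blocks that any estimator gets wrong stochastically dominates the number for the blockwise Bayes rule, which is $\mathrm{Bin}(d,b)$. An $\varepsilon$-accurate classifier errs on at most $\varepsilon dM\le d/16$ points, and so identifies all but $d/16$ blocks. Thus
$$2\delta\ge\mathbb P\big(\mathrm{Bin}(d,b)>d/16\big).$$
If $w\le2$, then $b\ge1/4$, and the right side is at least $1/5$ by the reverse Markov inequality. If $w>2$, then $d<u$ and $k<2u$, and the right side is at least $b^d\ge2^{-d}e^{-k/20}\ge\delta^{0.8}$. Both are impossible for $\delta\le c_0$. ∎

**Remark 5 (Halfspaces).** The polynomial $-\prod_{i\le d}(t-t_i)^2$ is nonnegative exactly at $t_1,\dots,t_d$. Placing the finite domain on the moment curve therefore embeds the hard class, or its complement, in halfspaces of $\mathbb R^{2d}$. So halfspaces attain the worst-case rate for every channel.

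### B. From Forecasts to Nearly Clean Labels

Fix $p\le\frac12$ and set
$$L=\ln(1/p),\qquad J=J(L),\qquad \kappa=p/8,\qquad q=\frac{J}{48L}\asymp\eta(p).$$
By (4), $\gamma/(4L)\le q\le\gamma/2$.

A *forecast* is a distribution $\pi$ on $\{0,1\}$ with both masses at least $\kappa$. It predicts the output density $f_\pi=\pi(0)f_0+\pi(1)f_1$. If the true label is $y$ and $\pi(y)=a$, its excess log loss over the best forecast is
$$G_y(a)=D_y(a)-D_y(1-\kappa)\ge0.$$
Convexity of $D_y$ and Proposition 2 give
$$G_y(a)\ge\tfrac12D_y(a)\ \text{ for }a\le1-2\kappa,\qquad \bar D:=\max_yD_y(\kappa)\lesssim\gamma L.\tag{6}$$

**Lemma 6 (Labeling rule).** There is a randomized rule that takes a forecast $\pi$ and an observation $Z$, and either emits a label or abstains. For each $y$, if $Z\sim P_y$ and $a=\pi(y)$, then
$$\mathbb P(\text{emit }y)\ge q-\frac{C\,G_y(a)}{L},\qquad \mathbb P(\text{emit }1-y)\le\frac{C\,G_y(a)}{L}.$$

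The division by $L$ is what removes the logarithm. A total excess log loss of order $kL$ produces only $O(k)$ false labels in expectation.

*Proof.* For each label we find the strongest evidence that arrives with probability $2q$. Let $\ell_y$ be the largest $s\in[0,L]$ with $P_y(\lambda_y\ge s)\ge2q$. It exists by left continuity, because
$$P_y(\lambda_y\ge0)\ge\mathrm{TV}(P_0,P_1)\ge\gamma\ge2q.$$
Define the randomized test
$$T_y=\frac{2q\,\mathbf 1\{\lambda_y\ge\ell_y\}}{P_y(\lambda_y\ge\ell_y)}\in[0,1].$$
It satisfies $\mathbb E_yT_y=2q$ and $\mathbb E_{1-y}T_y\le2qe^{-\ell_y}$.

Evidence above level $\ell_y$ contributes little to $J$. If $\ell_y<L$, then $\tau_y(\ell_y)\le2q$, and so
$$J\le J_y(L)\le J_y(\ell_y)+2qL=J_y(\ell_y)+J/24.$$
In all cases, therefore,
$$J/2\le J_y(\ell_y)\le6\gamma(\ell_y+2)\le12\gamma e^{\ell_y/2}.\tag{7}$$

Put $\theta_y=\frac14e^{-\ell_y/4}\in[2\kappa,\frac14]$. Say that the forecast *excludes* $y$ if $\pi(y)\le\theta_y$. At most one label is excluded. The rule is:

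- If a label is excluded, emit the other label with probability $q$.
- Otherwise, draw $Y'$ uniformly from $\{0,1\}$ and emit it with probability $T_{Y'}(Z)$.

Let $y$ be the true label. There are three cases.

*The label $1-y$ is excluded.* The rule emits $y$ with probability $q$ and never emits $1-y$.

*The label $y$ is excluded.* By (6), Proposition 2 and (7),
$$G_y(a)\ge\tfrac12D_y(\theta_y)\gtrsim J_y(\ell_y/4)\ge\tfrac14J_y(\ell_y)\ge J/8=6qL.$$
So $CG_y(a)/L\ge q$ for large $C$, and both claims hold.

*Neither label is excluded.* The rule emits $y$ with probability $q$. It emits $1-y$ with probability at most $qe^{-\ell}$, where $\ell=\ell_{1-y}$. Since $1-a>\theta_{1-y}\ge2\kappa$, we can apply (6), Proposition 2(2) and (7):
$$G_y(a)\ge\frac{\gamma\,\theta_{1-y}^2}{4}=\frac{\gamma e^{-\ell/2}}{64}\ge\frac{Je^{-\ell}}{1536}=\frac{L\,qe^{-\ell}}{32}.$$
This proves the second claim. ∎

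### C. The Matching Upper Bound

We use the following form of the main theorem of Asilis, Høgsgaard and Velegkas [3]. Write $\mathrm{er}_Q(g)=Q(g(X)\ne Y)$.

**Fact 7 (Learning with few errors).** There is a universal $C_0$ with the following property. For every class $\mathcal H$ of VC dimension at most $d$ and every $\delta\in(0,1)$, some learner $\mathcal A$ maps $N$ independent examples from any distribution $Q$ on $\mathcal X\times\{0,1\}$ to a classifier $g$ such that, with probability at least $1-\delta$,
$$\mathrm{er}_Q(g)\le C_0\Big(\inf_{h\in\mathcal H}\mathrm{er}_Q(h)+\frac{d+\ln(1/\delta)}{N}\Big).$$

**Theorem 8 (Upper bound).** For every channel, every class of VC dimension at most $d$ has an $(\varepsilon,\delta)$-learner that uses
$$O\!\left(\frac{k}{\varepsilon\,\eta(p_*)}\right)$$
samples.

*Proof.* Use the notation of Section III-B with $p=p_*$, and note that $d\Lambda\le kL$. Take three independent batches of size $n=\lceil Kk/(q\varepsilon)\rceil$, where $K\ge3$ is a constant chosen at the end. We always run $\mathcal A$ with confidence parameter $\delta/4$.

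*Step 1: a finite cover.* Take $n_0=\lceil\gamma n\rceil$ inputs from the first batch. Run $\mathcal A$ on every labeling of them that $\mathcal H$ realizes, and let $\mathcal F$ be the set of outputs.

Since $d\le n_0\le5KkL/\varepsilon$, Sauer's lemma gives
$$\ln|\mathcal F|\le d\ln(5eK)+d\ln(k/d)+d\ln L+d\Lambda\lesssim kL\ln K.\tag{8}$$
One of the labelings is the true one. So, with probability at least $1-\delta/4$, some $g^*\in\mathcal F$ has
$$\mu(g^*\ne h^*)\le\frac{2C_0k}{\gamma n}.\tag{9}$$
Condition on a first batch for which this holds.

*Step 2: a forecast.* For $g\in\mathcal F$, let $\pi_g(x)$ be the forecast with mass $1-\kappa$ on $g(x)$. Process the second batch $(X_t,Z_t)_{t\le n}$ in order. Let $\pi_t$ be the average of the $\pi_g$ with weights proportional to $\prod_{i<t}f_{\pi_g(X_i)}(Z_i)$. Define
$$\xi_t=\ln\frac{f_{\pi_{g^*}(X_t)}(Z_t)}{f_{\pi_t(X_t)}(Z_t)}.$$
The denominators multiply to the average likelihood over $\mathcal F$, so $\sum_t\xi_t\le\ln|\mathcal F|$. Also $|\xi_t|\le b$, where $b=\ln(1/\kappa)\lesssim L$.

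Put $s=1/(2b+4)$. Condition on the past and on $X_t=x$. Write $y=h^*(x)$, and let $a$ be the mass of $\pi_t(x)$ at $y$. We claim that
$$\mathbb E\xi_t-s\,\mathbb E\xi_t^2\ge\tfrac12G_y(a)-\tfrac32\bar D\,\mathbf 1\{g^*(x)\ne y\}.\tag{10}$$

Suppose first that $g^*(x)=y$. Then $\xi_t=\ln(m_{1-\kappa}/m_a)$, so
$$\mathbb E\xi_t=G_y(a),\qquad \mathbb Ee^{-\xi_t}=1+(1-\kappa-a)D_y'(1-\kappa)\le1.$$
The inequality $e^{-z}-1+z\ge z^2/(b+2)$, valid for $z\le b$, now gives $\mathbb E\xi_t^2\le(b+2)\mathbb E\xi_t$. This proves (10) in the first case.

Suppose next that $g^*(x)\ne y$. Then
$$\mathbb E\xi_t=D_y(a)-D_y(\kappa)\ge G_y(a)-\bar D.$$
Since $m_a$ lies between $m_\kappa$ and $m_{1-\kappa}$, we have $|\xi_t|\le|\ln(m_{1-\kappa}/m_\kappa)|$. The first case, applied with $a=\kappa$, gives $\mathbb E\xi_t^2\le(b+2)\bar D$. So (10) holds here too.

Let $\mathbb E^{(t)}$ denote expectation given the first $t-1$ pairs. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the products of the factors
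$$\exp\big(s\,(\mathbb E^{(t)}\xi_t-s\,\mathbb E^{(t)}\xi_t^2-\xi_t)\big)$$
form a supermartingale. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_t\big(\mathbb E^{(t)}\xi_t-s\,\mathbb E^{(t)}\xi_t^2\big)\le\ln|\mathcal F|+\frac{\ln(4/\delta)}{s}.\tag{11}$$

For a forecast function $\pi$, let $R(\pi)=\mathbb E_X\,G_{h^*(X)}\big(\pi(X)(h^*(X))\big)$, and put $\bar\pi=\frac1n\sum_t\pi_t$. Convexity of $G_y$, together with (6) and (8)–(11), gives
$$nR(\bar\pi)\lesssim\ln|\mathcal F|+kL+n\bar D\,\mu(g^*\ne h^*)\lesssim kL\ln K.\tag{12}$$

*Step 3: relabel and learn.* Condition also on a second batch for which (12) holds. Apply Lemma 6 to each pair $(X,Z)$ of the third batch, with forecast $\bar\pi(X)$. Run $\mathcal A$ on the examples that receive a label, and call its output $\hat h$. If there are none, output any classifier.

Let $\rho$ be the probability that an example receives a label, and let $Q$ be the law of a labeled example. Lemma 6 gives
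$$\rho\,\mathrm{er}_Q(h^*)\le\frac{CR(\bar\pi)}{L},\qquad q\,\mu(\hat h\ne h^*)\le\rho\,\mathrm{er}_Q(\hat h)+\frac{CR(\bar\pi)}{L}.$$

If $n\rho<16k$, then $\rho\,\mathrm{er}_Q(\hat h)<16k/n$. Otherwise, by Chernoff's bound, at least $n\rho/2$ examples are labeled, except with probability $e^{-2k}\le\delta/4$. Given their number, they are independent draws from $Q$. Except with a further probability $\delta/4$, Fact 7 then gives
$$\rho\,\mathrm{er}_Q(\hat h)\le C_0\big(\rho\,\mathrm{er}_Q(h^*)+4k/n\big).$$

In both cases, (12) yields
$$\mu(\hat h\ne h^*)\lesssim\frac{k\ln K}{nq}\le\frac{\varepsilon\ln K}{K}.$$
For a large universal $K$, the error is at most $\varepsilon$. The four failure probabilities sum to at most $\delta$. ∎

The proof also tolerates unknown, input-dependent noise that is more favorable than the nominal channel.

**Proposition 9 (Massart-type noise).** Suppose that at each $x$ with $h^*(x)=y$, the observation has an unknown law under which $\lambda_y(Z)$ is stochastically at least as large as under $P_y$. Then Theorem 8 holds with $\frac12(\gamma\varepsilon)^{d/k}$ in place of $p_*$. In particular, the rate is unchanged when $\gamma\ge\varepsilon$.

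*Proof.* Use this value of $p$, and take $n_0=n$. Then (8) still holds, because $n\le5KkL/(\gamma\varepsilon)$ and $d\ln(1/(\gamma\varepsilon))\le kL$. The bound (9) improves to $2C_0k/n$.

If $g^*(x)=y$, then $\xi_t$ is nondecreasing in $\lambda_y$. So $\mathbb E\xi_t\ge G_y(a)$ and $\mathbb Ee^{-\xi_t}\le1$, as the proof requires. Otherwise, $|\xi_t|\le b$ and $G_y(a)\le b$ give (10) with $2b$ in place of $\frac32\bar D$. Hence (12) holds.

Lemma 6 remains valid, because $T_y$ is nondecreasing and $T_{1-y}$ is nonincreasing in $\lambda_y$. Finally, if $\gamma\ge\varepsilon$, the new $L$ is within a factor of two of the old one. ∎

### D. Online Learning

An adversary fixes $h^*\in\mathcal H$ and chooses the inputs adaptively. In round $t$, the learner sees $x_t$, predicts a label, and then observes $Z_t\sim P_{y_t}$, where $y_t=h^*(x_t)$. Mistakes are counted against $y_t$. Let $M_T(d)$ be the minimax expected number of mistakes in $T$ rounds, maximized over classes of Littlestone dimension at most $d$.

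**Theorem 10 (Optimal mistake bound).** For every channel and all $d,T\ge1$,
$$M_T(d)\asymp\min\Big\{T,\ \frac{d}{\eta(p)}\Big\},\qquad p=\min\Big\{\frac12,\frac{d}{\gamma T}\Big\}.$$

*Proof.* Use the notation of Section III-B with this $p$. Littlestone's Standard Optimal Algorithm (SOA) [10] is deterministic and makes at most $d$ mistakes on every realizable sequence. Extend it arbitrarily to other sequences.

*The forecast.* Each set $S\subseteq[T]$ defines an expert that runs its own copy of SOA. In round $t$ it predicts that copy's label $e_t^S$. If $t\in S$, it then feeds $(x_t,1-e_t^S)$ to the copy. Otherwise it feeds nothing. Its forecast $\pi_t^S$ has mass $1-\kappa$ on $e_t^S$.

Let the prior $\Pi$ include each round in $S$ independently with probability $\gamma p$. Let $\pi_t$ be the posterior average of the forecasts $\pi_t^S$. For every transcript and every distribution $\nu$ on experts, Jensen's inequality gives
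$$\sum_t\ln\frac{f_{y_t}(Z_t)}{f_{\pi_t}(Z_t)}\le\mathbb E_{S\sim\nu}\sum_t\ln\frac{f_{y_t}(Z_t)}{f_{\pi_t^S}(Z_t)}+\mathrm{KL}(\nu\|\Pi).\tag{13}$$

Define $\nu$ sequentially. Whenever $e_t^S\ne y_t$, include $t$ in $S$ if an independent coin of bias $\gamma$ lands heads. Include no other rounds. This copy of SOA is fed only correctly labeled examples on which it errs, so $|S|\le d$. The expert therefore errs on at most $d/\gamma$ rounds in expectation.

In the chain rule for $\mathrm{KL}(\nu\|\Pi)$, a round with an error contributes at most $\gamma L$. Any other round contributes $-\ln(1-\gamma p)\le2\gamma p$. Hence $\mathrm{KL}(\nu\|\Pi)\le dL+2d$.

Given the past, the input $x_t$ and the coins, $Z_t$ has law $P_{y_t}$. Taking expectations in (13) and using (6),
$$\mathbb E\sum_tG_{y_t}(\pi_t(y_t))\le\frac{d\bar D}{\gamma}+dL+2d\lesssim dL.\tag{14}$$

*The predictor.* Following [4], keep weighted copies of SOA, starting from one copy of weight 1, and predict by weighted majority. After each round, apply Lemma 6 to $(\pi_t,Z_t)$. Call the round an *update* if the rule emits a label that contradicts the prediction.

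At an update, replace each copy that disagrees with the emitted label by two copies, each with a quarter of its weight. One is fed the labeled example, and the other ignores it. Each update multiplies the total weight by at most $3/4$.

Suppose $r$ false labels are emitted. The copy that accepts the true labels and ignores the false ones has weight at least $4^{-(d+r)}$. So there are at most $5(d+r)$ updates. By Lemma 6 and (14), $\mathbb Er\lesssim d$.

A mistake causes an update whenever the true label is emitted. Using Lemma 6 and (14) again,
$$q\,\mathbb E[\text{mistakes}]\le\mathbb E[\text{updates}]+\frac CL\,\mathbb E\sum_tG_{y_t}(\pi_t(y_t))\lesssim d.$$
Since $q\asymp\eta(p)$, this proves the upper bound.

*Lower bound for $\gamma T<2d$.* Give $d$ shattered points independent uniform labels. Present each point $\lceil1/(8\gamma)\rceil$ times, or until the rounds run out. Before each presentation, the two possible laws of that point's observations have affinity at least $7/8$. The mistake probability is then at least $\frac14(7/8)^2$, and the total is $\gtrsim\min\{T,d/\gamma\}\gtrsim T$.

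*Lower bound for $\gamma T\ge2d$.* Here $L=\ln(\gamma T/d)$. For a small universal $c_1\le c_0$, set $\delta=c_0$ and
$$\varepsilon=\frac{c_1dL}{JT}\le\frac{c_1Le^{-L}}{12}\le c_1e^{-L/2}.$$
Then $k\asymp d$ and $\ln(1/p_*)\gtrsim L$, so $1/\eta(p_*)\gtrsim L/J$ by Proposition 2. The class of Theorem 4 therefore needs $\gtrsim T/c_1$ samples, which exceeds $T$ for small $c_1$.

Suppose an online learner made at most $\delta\varepsilon T$ expected mistakes on that class. Run it on $T$ independent examples and output its predictor from a uniformly random round. By Markov's inequality this is an $(\varepsilon,\delta)$-learner, a contradiction. So $M_T(d)\gtrsim\varepsilon T\asymp d/\eta(p)$. ∎

## IV. Worked Channels

By Theorems 4 and 8 and Proposition 2(4), the optimal sample complexity is of order $kL/(\varepsilon J(L))$, where $kL=k\ln2+d\Lambda$. Each row below follows by inserting the law of $\lambda_y$ into the definition of $J$.

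| Channel | Order of $J(L)$ | Optimal sample complexity |
|---|---|---|
| Label shown with probability $r$, otherwise erased | $rL$ | $\dfrac{k}{r\varepsilon}$ |
| Both labels flipped at rate $\beta<\frac12$ | $(1-2\beta)^2\min\{L,\ln\frac1\beta\}$ | $\dfrac{k+d\Lambda/\ln(1/\beta)}{(1-2\beta)^2\varepsilon}$ |
| One label flipped at rate $\beta<1$ | $(1-\beta)\min\{L,\ln\frac e\beta\}$ | $\dfrac{k+d\Lambda/\ln(e/\beta)}{(1-\beta)\varepsilon}$ |
| Additive Gaussian noise of variance $\sigma^2$ | $\min\{L,\sigma^{-2}\}$ | $\dfrac{k+\sigma^2(k+d\Lambda)}{\varepsilon}$ |

**Small noise.** At constant confidence and $\beta\le1/4$, symmetric noise multiplies the clean sample complexity by a factor of order $1+\ln(1/\varepsilon)/\ln(1/\beta)$. The noise is free exactly when $\beta$ is polynomially small in $\varepsilon$. By Proposition 9, the same rate holds for Massart noise, where the flip rate is an unknown function of $x$ bounded by $\beta$.

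**One-sided noise.** At a constant rate, the logarithm is necessary even though one label is never corrupted. Now take two annotators with $\beta=\frac12$ who err in opposite directions, and send each example to one of them at random, recording which. Either label is then revealed with certainty with probability $1/4$, so $J(L)\ge L/4$. Each annotator alone needs order $(k+d\Lambda)/\varepsilon$ labels, while the mixture needs order $k/\varepsilon$.

**Fractional logarithms.** Fix $\alpha\in(0,1)$. An annotator draws a reliability $V\ge1$ with $\mathbb P(V>s)=s^{-\alpha}$. It reports $V$ together with the label, flipped with probability $1/(1+e^V)$. Then $\tau_y(s)\asymp s^{-\alpha}$ for $s\ge2$, so $J(L)$ has order $L^{1-\alpha}$. With constants depending on $\alpha$, the sample complexity has order
$$\frac{\big(d+\ln\frac1\delta\big)^{1-\alpha}\big(d\ln\frac1\varepsilon+\ln\frac1\delta\big)^{\alpha}}{\varepsilon}.$$
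For $d=1$ and $1\ll\ln(1/\delta)\ll\Lambda$, this is of larger order than $(\Lambda^\alpha+\ln(1/\delta))/\varepsilon$. So the rate is not the sum of the constant-confidence rate and the two-point testing term.

## V. Discussion and Open Questions

The function $\eta$ determines the worst-case cost of every binary label channel, in both PAC and online learning. The Hellinger distance is, up to constants, its value at $p=\frac12$. The value that matters for learning is at a skewed prior, set by the accuracy, dimension and confidence, or by the horizon.

Several questions remain. First, our bounds are optimal over classes of a given dimension, and we do not have a formula for each individual class and channel. Second, the proof of Lemma 6 uses one likelihood ratio, and it is unclear what should replace it for many labels. Third, Proposition 9 needs a least favorable nominal channel, which the general convex noise families of [17] may lack. Finally, our forecast averages over a large cover, and we do not know whether polynomially many calls to an empirical risk minimizer can attain the same rate.
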